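# SELECTION OF FLAT MINIMA BY ACCELERATED MONTE-CARLO GLOBAL SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Calvin's accelerated Monte Carlo search is a chain of $M$ processors, each sampling near the best point of the one before it. In this paper we determine which global minimizer it finds when there are several. We assume that the minimizers form a compact $k$-dimensional manifold, normal to which the Hessian is nonsingular, and we let the number of observations tend to infinity before $M$. The output then concentrates on the flattest minimizers, those with the smallest normal Hessian determinant. If $k\ge1$ and this determinant has a unique, nondegenerate minimum, the distance to the flattest minimizer is $M^{-1/\max(4,k+2)+o(1)}$ in probability.

## 1 INTRODUCTION

Let $f$ be a function on $\mathbb R^d$ whose global minimum is attained at more than one point. This is common when $f$ is the squared residual of a system of equations, which may have several roots or a whole surface of them. A randomized search then chooses among the minimizers, and we are interested in how it chooses.

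We study the algorithm of Calvin (1999), who analyzed it for a unique minimizer. Processor 1 samples uniformly over the domain. Each later processor samples in a shrinking ball around the current best point of its predecessor. Since only processor 1 keeps searching globally, one might expect the whole chain to inherit its distribution over the minimizers.

We show that the chain instead performs a second optimization. Suppose that the minimizers form a compact $k$-dimensional manifold, possibly disconnected, and that the determinant $D$ of the Hessian normal to it is positive. For $M$ processors the output has a limit distribution as the number of observations grows. As $M\to\infty$, this distribution concentrates where $D$ is globally smallest, although the algorithm only compares function values. If $k\ge1$ and $D$ has a unique, nondegenerate minimum, the distance to that point is $M^{-1/4+o(1)}$ for $k\le2$ and $M^{-1/(k+2)+o(1)}$ for $k\ge2$.

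The classical selection rule is a density proportional to $D^{-1/2}$. It governs simple Monte Carlo, and also Gibbs distributions at low temperature (Hwang 1980). More recently, Li, Wang, and Arora (2022) showed that stochastic gradient descent with label noise performs a local descent of the trace of the Hessian along the manifold. Zhang et al. (2025) proved that a two-point derivative-free method approaches the minimizers of globally smallest trace when $f$ is convex and smooth. Our result is global without convexity, and its upper and lower exponents match. It concerns an iterated limit, however, so unlike theirs it does not bound the number of function evaluations.

The analysis leads to a population model on the line, in which processors are generations and $D^{-1/2}$ is fitness. It is a relative of the biased voter model of Williams and Bjerknes (1972), whose two-type interfaces are studied by Sun, Swart, and Yu (2019). The difficulty here is that there may be a continuum of types, so that a good type can be separated from a poor one by many intermediate types.

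Section 2 gives our assumptions and treats one processor. In Section 3 we find the limit for a fixed number of processors, and in Section 4 we prove the results on long chains. Section 5 contains two examples.

## 2 SIMPLE MONTE CARLO SEARCH

Let $B_1$ be the closed unit ball, $b_1$ its volume, and $U$ a uniform point of $B_1$. Throughout the paper $f:\mathbb R^d\to\mathbb R$ is Borel measurable with minimum $f^*$, and we assume the following.

- The set $\Gamma=\{f=f^*\}$ is a compact $C^2$ submanifold, without boundary, of the interior of $B_1$. Its dimension is $k<d$, and $k=0$ means a finite set.
- The function $f$ is $C^2$ near $\Gamma$, and its Hessian has rank $m=d-k$ on $\Gamma$.
- The infimum of $f$ outside any neighborhood of $\Gamma$ exceeds $f^*$.

For $z\in\Gamma$ let $D(z)$ be the product of the nonzero eigenvalues of the Hessian, and put
$$h(z)=\tfrac12\log\big(D(z)/\min\nolimits_\Gamma D\big).$$
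The flattest minimizers are those with $h=0$. Fix $H\ge2$ with $h\le H$. Let $\pi$ be the probability measure on $\Gamma$ whose density with respect to surface measure (counting measure if $k=0$) is proportional to $e^{-h}$. Put $F(s)=\pi(h\le s)$, which is positive for $s>0$. The letters $c,C$ denote positive constants that may change from line to line.

Set $V=(f-f^*)^{m/2}$. By Taylor's theorem, as $w\to0$ the section of $\{V\le w\}$ normal to $\Gamma$ at $z$ has diameter $O(w^{1/m})$. Its $m$-dimensional volume is asymptotic to a constant times $e^{-h(z)}w$. Both estimates are uniform in $z$, and integrating over $\Gamma$ gives three facts. First,
$$P(V(U)\le w)\sim K_1w,\qquad P(U\in\cdot\mid V(U)\le w)\to\pi\ \text{ weakly}. \tag{1}$$
Second, for all $x$ and $w$ and for bounded $r$,
$$P(V(x+rU)\le w)\le Cw/r^m. \tag{2}$$
Third, if $r\to0$, $w=o(r^m)$, $x\to z\in\Gamma$ and $\operatorname{dist}(x,\Gamma)=o(r)$, then
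$$P(V(x+rU)\le w)\sim Ke^{-h(z)}w/r^m. \tag{3}$$
Here $K_1$ and $K$ are positive constants.

We use two standard results. If independent random points are uniformly asymptotically negligible and the sums of their distributions converge vaguely, then their point process converges to the Poisson process with the limiting mean measure (Kallenberg 1976).

Next, consider a Poisson process of points $(v,y)\in\mathbb R\times(0,\infty)$ with mean measure $d\Lambda(v)\,dy$, where $\Lambda$ is positive, continuous and increasing, and $\Lambda(-\infty)=0$. Call $v$ a *record time* if its point is lower than all earlier points. The record times form a Poisson process with mean measure $d\log\Lambda$. The last record time up to $u$ has distribution $d\Lambda(v)/\Lambda(u)$ on $(-\infty,u]$. See Resnick (1987, Chapter 4).

For independent uniform observations $U_i$, (1) shows that the points $(\log(i/n),K_1nV(U_i),U_i)$ converge to a Poisson process with mean measure $e^v\,dv\,dy\,\pi(dz)$. On the logarithmic time scale, the best location therefore converges to the following process $X_1$. A Poisson process of rate one cuts $\mathbb R$ into left-closed intervals, which we call *seeds*. On each seed $X_1$ is constant, and its values on different seeds are independent with law $\pi$.

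## 3 ADAPTIVE MONTE CARLO

Fix $\delta\in(0,1)$, and let the $U_{j:n}$ be independent copies of $U$. In Calvin's algorithm, processor $j$ makes its $n$th observation at $t_{j:n}$, and $t^*_{j:n}$ is the best of its first $n$ locations. We have $t_{1:n}=U_{1:n}$, $c_{1:n}=(n/b_1)^{1/d}$, and for $j\ge2$
$$t_{j:n}=t^*_{j-1:n}+r_{j:n}U_{j:n},\qquad r_{j:n}=c_{j-1:n}^{-(1-\delta)},\qquad c_{j:n}^d=\frac1{b_1}\sum_{i=1}^n r_{j:i}^{-d}.$$
By induction, $r_{j:n}$ is asymptotic to a constant times $n^{-a_j}$, where $a_1=0$ and $a_{j+1}=(1-\delta)(a_j+1/d)$. Put $\beta_j=1+ma_j$, so that
$$1=\beta_1<\beta_2<\cdots<1/\delta .$$

Consider first two processors. The best point of processor 1 keeps jumping between minimizers, and processor 2 follows it. The best point of processor 2 is thus chosen from visits to several minimizers. By (3), an observation made near $z$ has a chance of being very low that is proportional to $e^{-h(z)}$. Hence processor 2 reweights the history of processor 1 in favor of flat minimizers. Every further processor repeats this step.

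To describe the limit, let $\Pi_2,\Pi_3,\ldots$ be Poisson processes on $\mathbb R\times(0,\infty)$, independent of each other and of $X_1$, with mean measures $\beta_je^{\beta_jv}\,dv\,dy$. Among the points $(v,y)\in\Pi_j$ with $v\le u$, take the one that minimizes $y\exp h(X_{j-1}(v))$, and call its time $\tau_j(u)$. Define
$$X_j(u)=X_{j-1}(\tau_j(u)).$$

**Theorem 1** *Under the assumptions of Section 2, fix $M\ge1$, and let $t_n^*$ be the best location found by processors $1,\ldots,M$ in $n$ iterations. As $n\to\infty$,*
$$t_n^*\xrightarrow{\mathcal D}Y_M:=X_M(0),$$
*and $n^{2\beta_M/m}(f(t_n^*)-f^*)$ converges in distribution to a positive, finite random variable.*

*Proof.* We show by induction on $j$ that

(i) the paths $u\mapsto t^*_{j:\lfloor ne^u\rfloor}$, with $t^*_{j:0}=0$, converge in distribution to $X_j$ in the local Skorokhod topology;

(ii) $n^{\beta_j}V(t^*_{j:n})$ converges in distribution to a limit in $(0,\infty)$.

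Assume these for $j-1$. By (ii) and the monotonicity of the best value, for each $T$,
$$\max_{e^{-T}n\le i\le e^Tn}\operatorname{dist}(t^*_{j-1:i},\Gamma)/r_{j:i}=O_P\big(n^{a_j-\beta_{j-1}/m}\big).$$
This tends to zero, since $\beta_{j-1}/m=a_{j-1}+1/m>a_j$. By Skorokhod's representation we may suppose that this convergence, for every integer $T$, and that in (i) hold almost surely.

Condition on the path of processor $j-1$. For a constant $K_j$, the points
$$\big(\log(i/n),\;K_jn^{\beta_j}V(t_{j:i}),\;t_{j:i}\big),\qquad i\ge1,$$
are then independent. By (2), the $i$th has height at most $y$ with probability at most $Cy\,n^{-\beta_j}i^{\beta_j-1}$. By (3) and dominated convergence, for a suitable $K_j$ their mean measures converge to
$$\beta_je^{\beta_jv}e^{-h(X_{j-1}(v))}\,dv\,dy,$$
with third coordinate $X_{j-1}(v)$. The points therefore converge to the corresponding Poisson process, which is obtained from $\Pi_j$ by multiplying each height by $\exp h(X_{j-1}(v))$.

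The expected number of points with time below $-T$ and height below $y$ is at most $Cye^{-\beta_jT}$, uniformly in $n$, so the remote past may be truncated. In the limit, times and heights are distinct and record times are locally finite. The continuous mapping theorem now gives (i) and (ii) for $j$. The same argument, using (1), gives the case $j=1$.

Since the $\beta_j$ increase strictly, (ii) implies that $P(t_n^*=t^*_{M:n})\to1$. ∎

## 4 LONG CHAINS OF PROCESSORS

Call a sequence indexed by $M$ *negligible* if it is $O(\exp(-M^c))$ for some $c>0$. We apply the same word to events with negligible probabilities. Negligibility is preserved by multiplying by a power of $M$, and by replacing $M$ with a positive power of $M$.

**Theorem 2** *Under the assumptions of Section 2, fix $\delta\in(0,1)$.*

*(a) The variables $h(Y_M)$ are stochastically nonincreasing in $M$, and $P(h(Y_M)>s)$ is negligible for every $s>0$. In particular, if $\Gamma$ is finite, then $Y_M$ is a flattest minimizer except with negligible probability.*

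*(b) Suppose that $F(s)=s^{\kappa+o(1)}$ as $s\downarrow0$, where $0<\kappa<\infty$, and put*
$$\gamma=\min\Big\{\frac12,\ \frac1{1+\kappa}\Big\}.$$
*For every $\epsilon>0$, the probability $P(h(Y_M)>M^{-\gamma+\epsilon})$ is negligible, and $P(h(Y_M)\le M^{-\gamma-\epsilon})\to0$.*

**Corollary** *Suppose that $k\ge1$ and that, for some $z^*\in\Gamma$,*
$$c\|z-z^*\|^2\le D(z)-D(z^*)\le C\|z-z^*\|^2,\qquad z\in\Gamma.$$
*Then, as $M\to\infty$,*
$$\frac{\log\|Y_M-z^*\|}{\log M}\xrightarrow{P}-\frac1{\max(4,k+2)}.$$

The corollary follows from (b), since $h(z)$ is comparable to $\|z-z^*\|^2$ and so $\kappa=k/2$.

The exponent has a simple heuristic explanation. Over $M$ processors, a difference $s$ in $h$ moves the boundary between two competing minimizers by about $sM$ in logarithmic time. To be decisive, this must exceed both the random fluctuation $\sqrt M$ and the spacing $s^{-\kappa}$ of the seeds with $h\le s$.

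### 4.1 Ancestry

Write $h_j=h\circ X_j$, and call $j$ the *level*. The processes $h_j$ depend only on the seeds, their *values* $h_1$, and the $\Pi_j$. We may therefore construct them from independent seed values with any distribution function $G$ on $[0,H]$. We write $P_G$ for the resulting law. The algorithm corresponds to $G=F$, and the constants in the lemmas do not depend on $G$.

A shift of time, combined with a rescaling of heights, preserves the law of $\Pi_j$. The construction is thus stationary in $u$.

Put $A_j=\tau_2\circ\cdots\circ\tau_j$, with $A_1$ the identity. The *ancestor* of $u$ at level $j$ is the seed containing $A_j(u)$, and $h_j(u)$ is the value of that seed. Since $A_j$ is nondecreasing, the descendants of a seed at any level form an interval, possibly empty.

When passing from level $j$ to level $j+1$, we write
$$\mu_u(dv)=\beta_{j+1}e^{-\beta_{j+1}(u-v)}I_{\{v\le u\}}\,dv,\qquad \bar h_j(u)=-\log\int e^{-h_j}\,d\mu_u\in[0,H].$$
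The facts about records apply with $\log\Lambda(u)=\beta_{j+1}u-\bar h_j(u)$. Given the first $j$ levels,
$$\tau_{j+1}(u)\ \text{ has law }\ e^{\bar h_j(u)-h_j(v)}\mu_u(dv). \tag{4}$$
Moreover $\tau_{j+1}(u)$ is the last record time of level $j+1$ up to $u$, and these record times are conditionally Poisson with intensity
$$\lambda(u)=\frac{d}{du}\big(\beta_{j+1}u-\bar h_j(u)\big)=\beta_{j+1}e^{\bar h_j(u)-h_j(u)}. \tag{5}$$

The first two lemmas compare systems built from the same Poisson points, a standard device for particle systems (Liggett 1985).

**Lemma 1** *For $J\le j$ there is a random map $\phi$, determined by $\Pi_{J+1},\ldots,\Pi_j$, such that $h_j(u)\le h_J(\phi(u))$ for all $u$. For each $u$, the difference $u-\phi(u)$ is a sum of independent exponential variables with rates $\beta_{J+1},\ldots,\beta_j$.*

*Proof.* Let $(v_0,y_0)$ be the lowest point of $\Pi_j$ with time at most $u$. Then $u-v_0$ is exponential with rate $\beta_j$. The point $(v,y)$ defining $\tau_j(u)$ satisfies $y\ge y_0$ and $ye^{h_{j-1}(v)}\le y_0e^{h_{j-1}(v_0)}$. Hence $h_j(u)\le h_{j-1}(v_0)$. Now iterate. ∎

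By stationarity, it follows that $p_j(s):=P_G(h_j(0)>s)$ is nonincreasing in $j$.

Suppose that $s<\sigma$ and $G(s)<G(\sigma)$. *Mark* the seeds with value at most $s$, and replace their values by independent draws from $G$ conditioned on $(s,\sigma]$. Keep all other values, the seed intervals and the $\Pi_j$. We call the result the *modified system*, and denote its values by $h'_j$.

**Lemma 2** *(a) Given the modified system, including all the $\Pi_j$, the seeds with modified value at most $\sigma$ are marked independently, each with probability $q=G(s)/G(\sigma)$.*

*(b) If $h_j(u)>s$, then $u$ has the same ancestor at level $j$ in both systems, and this ancestor is unmarked.*

*Proof.* Part (a) is Bayes' rule. Part (b) is clear for $j=1$. Assume it for $j$. Since $h'_j>s$ everywhere, we have $h_j\le h'_j$, with equality wherever $h_j>s$.

If $h_{j+1}(u)>s$, the point defining $\tau_{j+1}(u)$ therefore has the same weighted height in both systems. Its competitors are at least as high in the modified system as in the original. So it is chosen in both systems, and the induction hypothesis applies at its time. ∎

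### 4.2 Two Estimates

The next lemma shows that large values disappear once small values occur with short enough gaps. Marking is used to limit the number of intermediate values.

**Lemma 3** *Fix $0<\epsilon<1/9$. Let $G$, $s>0$ and the integer $L\ge1$ depend on $M$. Suppose that for large $M$*
$$G(s)\ge M^{-\epsilon}G(2s),\qquad L\le sM^{1-9\epsilon},$$
*and that*
$$\max_{M/2\le j\le M}\ \sup_{1\le\theta\le2}P_G\Big(\min_{0\le i\le L}h_j(i\theta)>s\Big) \tag{6}$$
*is negligible. Then $p_M(2s)$ is negligible.*

*Proof.* Put $N=\lceil M^{2\epsilon}\rceil$ and divide $[s,2s]$ into $N$ equal bands. For one band $[a,b]$, let $\psi(x)=\min\{(x-a)_+,\,s/N\}$ and $g_j=\psi\circ h_j$. By (4) and stationarity,
$$Eg_j(0)-Eg_{j+1}(0)=E\,\frac{e^{\bar h_j(0)}}2\iint\big(g_j(v)-g_j(v')\big)\big(e^{-h_j(v')}-e^{-h_j(v)}\big)\,\mu_0(dv)\mu_0(dv').$$
This is the covariance identity of Price (1970).

Since $\psi$ is nondecreasing and 1-Lipschitz, the integrand is at least $e^{-H}(g_j(v)-g_j(v'))^2$. Under $\mu_0\times\mu_0$, the distance $|v-v'|$ is exponential with rate $\beta_{j+1}\in[1,1/\delta]$. Using stationarity again,
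$$Eg_j(0)-Eg_{j+1}(0)\ge\frac cL\int_1^2E\sum_{i=1}^L\big(g_j(i\theta)-g_j((i-1)\theta)\big)^2\,d\theta. \tag{7}$$

Fix $j\in[M/2,M]$ and $\theta\in[1,2]$. Let $I$ be the first $i\ge0$ with $h_j(i\theta)\le s$. By (6), the event $I>L$ is negligible.

Consider next the event that the $h_j(i\theta)$ with $i<I$ take at least $N$ distinct values in $(s,2s]$. If $G(s)=G(2s)$, it has probability zero. Otherwise apply Lemma 2 with $\sigma=2s$. In the modified system, list the distinct ancestors of $0,\theta,2\theta,\ldots$ whose modified values are at most $2s$. On our event, Lemma 2(b) shows that the first $N$ seeds in this list exist and are unmarked. By Lemma 2(a), the event has probability at most $(1-M^{-\epsilon})^N$.

Let $\eta$ be a negligible bound, uniform in $j$ and $\theta$, for the union of these two events. Suppose that neither occurs and that $h_j(0)>b$. Then the sequence $g_j(0),g_j(\theta),\ldots,g_j(I\theta)$ goes from $s/N$ to $0$ and takes at most $N+1$ distinct values. One of its steps has size at least $s/N^2$. Hence (7) gives
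$$Eg_j(0)-Eg_{j+1}(0)\ge\frac{cs^2}{LN^4}\big(p_j(b)-\eta\big).$$

Sum this over $T=\lfloor M/(3N)\rfloor$ consecutive levels in $[M/2,M]$. Since $Eg_j(0)\le(s/N)p_j(a)$ and $p_j(b)$ is nonincreasing in $j$,
$$p_{j+T}(b)\le\eta+\frac{CLN^3}{sT}\,p_j(a).$$
The coefficient of $p_j(a)$ is $O(M^{-\epsilon})$, so it is at most $1/2$ for large $M$. Start at level $\lceil M/2\rceil$ and use the $N$ bands in increasing order. This gives $p_M(2s)\le2\eta+2^{-N}$. ∎

In the other direction, a bound on the values limits how far a seed can spread. Put $S_J=\sum_{j=2}^J1/\beta_j$.

**Lemma 4** *Fix $0\le\alpha<1/2$, and let $G$ depend on $J$. Suppose that $\max_{\sqrt J\le j\le J}p_j(Hj^{-\alpha})$ is negligible in $J$. Then so is*
$$P_G\big(|A_J(0)+S_J|>7HJ^{1-\alpha}\big).$$
*Moreover, two given points at least $15HJ^{1-\alpha}$ apart have the same ancestor at level $J$ with negligible probability, uniformly over such pairs.*

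*Proof.* Take $z_1$ to be either of the numbers $-S_J\pm7HJ^{1-\alpha}$. Let $z_{j+1}$ be the first record time of level $j+1$ at or after $z_j$. Then $\tau_{j+1}(u)\ge z_j$ if and only if $u\ge z_{j+1}$. Consequently
$$A_J(0)\ge z_1\iff z_J\le0. \tag{8}$$
By (5), the variables
$$E_j=\beta_{j+1}(z_{j+1}-z_j)-\bar h_j(z_{j+1})+\bar h_j(z_j)$$
are independent standard exponentials. By Bernstein's inequality, outside a negligible event,
$$\Big|\sum_{j<J}(E_j-1)/\beta_{j+1}\Big|\le J^{1-\alpha}.$$
In that case $z_J-z_1=O(J)$, so all the $z_j$ lie in $[-J^2,J^2]$ for large $J$.

Jensen's inequality and the bound $\mu_u\le e^{1/\delta}\mu_{\lceil u\rceil}$ give
$$\bar h_j(u)\le Hj^{-\alpha}+He^{1/\delta}\mu_{\lceil u\rceil}\{v:h_j(v)>Hj^{-\alpha}\}.$$
The last measure has expectation $p_j(Hj^{-\alpha})$. Apply Markov's inequality and sum over $j$ and $\lceil u\rceil$. Outside a negligible event, we get $\bar h_j(u)\le2Hj^{-\alpha}$ for all $|u|\le J^2$ and $\sqrt J\le j\le J$. Then
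$$|z_J-z_1-S_J|\le J^{1-\alpha}+H\sqrt J+2H\sum_{j\le J}j^{-\alpha}\le6HJ^{1-\alpha}.$$
Using (8) for both choices of $z_1$ proves the first assertion.

For two given points, stationarity confines their images under $A_J$, outside a negligible event, to deterministic intervals separated by at least $HJ^{1-\alpha}$. The gap between these intervals contains a seed endpoint except with probability at most $\exp(-HJ^{1-\alpha})$. ∎

### 4.3 Proof of Theorem 2

**Part (a).** Monotonicity was noted after Lemma 1. Fix $s>0$ and $0<\epsilon<1/22$. Put
$$\ell=\lceil M^{1/2+\epsilon}\rceil,\qquad R=\lceil M^\epsilon\rceil,\qquad L=\ell R.$$
For $j\in[M/2,M]$ and $\theta\in[1,2]$, apply Lemma 1 with $J=1$, and let $u_i=\phi(i\ell\theta)$ for $1\le i\le R$.

By Bernstein's inequality, each $u_i$ is within $\ell/4$ of its mean outside a negligible event. The $u_i$ are then at least $\ell/2$ apart. They are independent of the seeds, so outside another negligible event they lie in distinct seeds. All these seeds have values above $s$ with conditional probability $(1-F(s))^R$. Thus (6) is negligible, and Lemma 3 shows that $p_M(2s)$ is negligible. As $s$ was arbitrary, (a) follows.

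**Part (b), upper bound.** We alternate Lemmas 3 and 4, improving the exponent each time. Marking changes the law of the seed values, so the induction must cover a class of laws.

Let $\mathcal G(B,x)$ be the set of distribution functions $G$ on $[0,H]$ with $F/B\le G\le F$ on $[x,\infty)$. Call $\alpha\in[0,\gamma)$ *attained* if
$$\sup_{G\in\mathcal G(B,M^{-\alpha})}P_G\big(h_M(0)>HM^{-\alpha}\big)$$
is negligible for every $B\ge1$. Trivially $0$ is attained. Put
$$\nu=\frac{\alpha}{2(1-\alpha)},\qquad \Phi(\alpha)=\frac{1/2+\kappa\nu}{1+\kappa}.$$
The function $\Phi$ is continuous and strictly increasing, and
$$\Phi(\alpha)-\alpha=\frac{(1-2\alpha)\big(1-(1+\kappa)\alpha\big)}{2(1+\kappa)(1-\alpha)}.$$
Hence $\alpha<\Phi(\alpha)<\gamma$ for $0\le\alpha<\gamma$. We claim that if $\alpha$ is attained, then so is every $\alpha'\in(\alpha,\Phi(\alpha))$. The attained exponents then have supremum $\gamma$, and taking $G=F$ proves the upper bound.

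To prove the claim, let $G\in\mathcal G(B,M^{-\alpha'})$ depend on $M$ in any way. Set
$$s=M^{-\alpha'},\qquad J=\lfloor M^{1/(2-2\alpha)}\rfloor,\qquad \sigma=HJ^{-\alpha}=M^{-\nu+o(1)}.$$
Then $J=o(M)$ and $J^{1-\alpha}\le\sqrt M$. Since $\nu\le\alpha<\alpha'$,
$$q=G(s)/G(\sigma)=M^{-\kappa(\alpha'-\nu)+o(1)}\to0 .$$

Form the modified system for $s$ and $\sigma$. Its seed law $G'$ satisfies $G-G(s)\le G'\le G$, and $G(s)=o(F(J^{-\alpha}))$. For large $M$ we therefore have $G'\in\mathcal G(2B,j^{-\alpha})$ for every $j\le J$. Since $\alpha$ is attained, the modified system satisfies the hypothesis of Lemma 4, and $P(h'_J(0)>\sigma)$ is negligible.

For a small $\epsilon>0$, put
$$\ell=\lceil M^{1/2+\epsilon}\rceil,\qquad R=\lceil M^{\kappa(\alpha'-\nu)+2\epsilon}\rceil,\qquad L=\ell R .$$
Fix $j\in[M/2,M]$ and $\theta\in[1,2]$. Let $\phi$ be the map of Lemma 1 from level $j$ to level $J$, and put $u_i=\phi(i\ell\theta)$ for $1\le i\le R$. As in part (a), the $u_i$ are at least $\ell/2$ apart outside a negligible event.

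The $u_i$ are independent of the first $J$ levels, and $\ell/2>15HJ^{1-\alpha}$ for large $M$. Condition on them and apply Lemma 4 to each pair. Outside a negligible event, the $u_i$ at level $J$ have distinct ancestors in the modified system, all with modified values at most $\sigma$.

This event and these ancestors are determined by the modified system. By Lemma 2(a), one of the ancestors is marked, except with conditional probability $(1-q)^R\le\exp(-M^\epsilon)$. For the corresponding $i$, Lemmas 1 and 2(b) give
$$h_j(i\ell\theta)\le h_J(u_i)\le s.$$
All these bounds are uniform in $j$ and $\theta$, so (6) is negligible.

It remains to check the other hypotheses of Lemma 3. We have $G(s)/G(2s)=M^{o(1)}$. The condition $L\le sM^{1-9\epsilon}$ holds for large $M$ provided that
$$(1+\kappa)\alpha'<\tfrac12+\kappa\nu-12\epsilon .$$
This is true for small $\epsilon$ because $\alpha'<\Phi(\alpha)$. Thus $p_M(2s)$ is negligible. Since $H\ge2$ and the sequence of laws $G$ was arbitrary, $\alpha'$ is attained.

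**Part (b), lower bound for $\kappa\ge1$.** From now on $G=F$. For an attained $\alpha$, Lemma 4 confines $A_M(0)$, with probability tending to one, to a deterministic interval of length $14HM^{1-\alpha}$. Counting the seeds that meet this interval gives
$$P(h_M(0)\le s)\le(1+14HM^{1-\alpha})F(s)+o(1).$$
Here $1-\gamma=\kappa\gamma$. For $s=M^{-\gamma-\epsilon}$, the first term is $M^{\gamma-\alpha-\kappa\epsilon+o(1)}$. It tends to zero when $\alpha$ is close enough to $\gamma$.

**Part (b), lower bound for $\kappa<1$.** Now $\gamma=1/2$. We show that $M$ levels can hardly distinguish between values below $M^{-1/2}$.

Condition on the seed intervals, choose one seed, and condition on the values of all the others. Let $Q(x)$ be the probability that the chosen seed is the ancestor of $0$ at level $M$ when its value is $x$. We claim that for each $p>1$,
$$Q(x)\le C_p\,Q(x')^{1-1/p},\qquad 0\le x,x'\le M^{-1/2}. \tag{9}$$

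The record times of levels $2,\ldots,j$ determine the interval $[a,b)$ of descendants of the seed at level $j$. They also determine $h_j$ outside that interval. Given these times, the intensity $\lambda_x$ in (5) depends on $x$ only through the equality $h_j=x$ on $[a,b)$. If the interval is empty, there is no dependence. Otherwise
$$\frac{\partial}{\partial x}\log\lambda_x(u)=\int_{[a,b)}e^{\bar h_j(u)-h_j(v)}\mu_u(dv)-I_{[a,b)}(u).$$
By (4), the integral is the conditional probability that $\tau_{j+1}(u)\in[a,b)$. The derivative therefore vanishes for $u<a$, and its absolute value is at most $1$ everywhere. The absolute value is also at most $e^{H-(u-a)}$ on $[a,b)$, and at most $e^{H-(u-b)}$ on $[b,\infty)$.

It follows that $\rho=\lambda_x/\lambda_{x'}$ lies in $[1/e,e]$, that $\rho-1$ is integrable, and that $\int(\rho-1)^2\,du\le C/M$. The two conditional Poisson laws are therefore equivalent. Under the law for $x'$, their likelihood ratio has $p$th moment
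$$\exp\int\big(\rho^p-1-p(\rho-1)\big)\lambda_{x'}\,du\le e^{C_p/M}.$$
By successive conditioning, the likelihood ratio of all record times up to level $M$ has $p$th moment at most $e^{C_p}$. These times determine the ancestor of $0$, so Hölder's inequality gives (9).

Considering separately the cases $Q(x')\ge M^{-2}$ and $Q(x')<M^{-2}$, we obtain
$$Q(x)\le C_pM^{2/p}\big(Q(x')+M^{-2}\big).$$
Let $s=M^{-1/2-\epsilon}$. Integrate this inequality against $dF(x)\,dF(x')$ over $x\le s$ and $x'\le M^{-1/2}$. Sum over the seeds that meet the interval given by Lemma 4 with $\alpha=0$, and take expectations. The expected number of these seeds is $O(M)$, and at most one of them is the ancestor of $0$. Hence
$$P(h_M(0)\le s)\le C_pM^{2/p}\frac{F(s)}{F(M^{-1/2})}+o(1)=M^{2/p-\kappa\epsilon+o(1)}+o(1).$$
This tends to zero when $p$ is large enough. ∎

## 5 EXAMPLES

Suppose first that $\Gamma$ consists of two points, and that $D^{-1/2}$ is $\rho>1$ times as large at the flatter one. Simple Monte Carlo chooses that point with limiting probability $\pi_0=\rho/(1+\rho)$.

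For two processors $\beta_2=2-\delta$. Looking back from time $0$, the lengths of the seeds are independent standard exponentials, so their $\mu_0$-weights are the stick-breaking weights of Sethuraman (1994). The total weight $Z$ of the flatter point thus has the beta distribution with parameters $\pi_0/\beta_2$ and $(1-\pi_0)/\beta_2$. By (4), two processors choose the flatter point with limiting probability
$$E\,\frac{\rho Z}{\rho Z+1-Z}>EZ=\pi_0 .$$
By Theorem 2(a), the corresponding probability for $M$ processors tends to one as $M\to\infty$, however close $\rho$ is to $1$.

For a second example, let $d\ge2$ and
$$f(x)=(4\|x\|^2-1)^2\big(1+(x_1-1)^2\big).$$
The minimizers form the sphere of radius $1/2$, on which $D$ is proportional to $1+(x_1-1)^2$. The limit law of simple Monte Carlo has a positive density on the whole sphere. The corollary applies with $z^*=(1/2,0,\ldots,0)$. The distance from $Y_M$ to this point is $M^{-1/4+o(1)}$ for $d=2,3$, and $M^{-1/(d+1)+o(1)}$ for $d\ge4$, in probability.

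We have not determined the exact rate of decay in the first example, or the factors $M^{o(1)}$ in the second.
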